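# The Fluid Limit of Stochastic Knapsack Problems with Bounded Requests: A Short Proof by an Exponential Subsolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. Lu stated that the scaled reward of the optimal policy in a stochastic knapsack problem converges almost surely, and that the limit solves a first order equation and the homogeneous Monge–Ampère equation. We give a short, self-contained proof for i.i.d. requests with bounded prices and sizes, which covers Lu's finitely supported model. One induction on the dynamic programming recursion identifies the limit, with no linear program, duality theorem or stopping time. The limit is explicit and concave. It can have creases, where the equations are read through its supporting planes. The proof extends to several resources when the reward per unit of each requested resource is bounded and empty requests earn nothing.

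**Keywords:** stochastic knapsack problem, fluid limit, subsolution, Monge–Ampère equation.

**2020 Mathematics Subject Classification:** 90C39, 60F15, 35F21.

## 1 Introduction

In the stochastic knapsack problem, a seller with a fixed stock must accept or refuse random requests as they arrive. Dynamic programming gives the best decisions, but no formula for the revenue. The main theorem of Lu [12, Theorem 2] describes this revenue when horizon and stock grow together: after scaling, it converges almost surely to a solution of a nonlinear partial differential equation. The purpose of this paper is to prove that theorem by elementary means.

We work under the following assumptions.

- The requests $(P_s,Q_s)$, $s=0,1,2,\dots$, are independent copies of a pair $(P,Q)$, a unit price and a size. There are constants $p,q>0$ with $0\le P\le p$ and $0\le Q\le q$. (In [12] the pair takes finitely many values.)
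- A request is either refused or served in full, in which case it earns $R=PQ$. We write $B=pq$.

The largest expected reward from $k$ periods and a stock $y\ge0$ is given by $v_0=0$ and

$$
v_{k+1}(y)=\mathsf E\,\max_{a}\,\{aR+v_k(y-aQ)\},\tag{1}
$$

where $a\in\{0,1\}$ is subject to $aQ\le y$. An optimal policy chooses a maximizing $a$ in each period, and the rule for ties will not matter. By induction, each $v_k$ is nondecreasing. The value function $V(t,d)$ of [12] is $v_{T-t+1}(d)$.

The argument in [12] combines a variance bound, interpolation between geometric subsequences, and limits of difference quotients. It assumes that the scaled means converge, that rewards at different scales are ordered pathwise, and that the limit is smooth. We use no part of it.

A complete proof can be assembled from other work. Fluctuations are controlled by the martingale of Arlotto, Gans and Steele [1], which we also use. (See [2] for a recent central limit theorem with unit rewards and fixed capacity.) For the mean, the methods we know fall into two groups.

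Primal methods [6, 8, 11] solve a deterministic relaxation and convert its solution into a policy. For the knapsack, this requires rationing the marginal price class. They then estimate the sales lost to random demand, and a further duality step produces the differential equation. Dual methods [5] adjust a price as stock is consumed. Their analysis stops the process when the stock is nearly exhausted and applies a regret bound from online learning.

We replace each of these chains by a single induction, the proof of (5) below. The price in it is borrowed. Exponential prices go back at least to [3], and appear for i.i.d. requests in [5, 7]. The closest form is that of Ghuge, Singla and Wang [9], where the price is exponential in the excess consumption and thereby guards the stock. Comparing the dual function at the current price with its minimum is as in [5], and bounding a value function through Bellman inequalities is standard; see, e.g., [13]. Our contribution is to observe that a linear function of time, minus a multiple of the price itself, is a subsolution of (1) all the way to the boundary. The resulting square-root error bound for the mean is of the classical order.

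Section 2 proves the theorem, and Section 3 treats several resources. The diffusion approximations in [12] are separate claims and are not considered here.

## 2 Convergence Results

Fix an integer $T\ge1$. For $0\le t\le T$ and $d\ge0$, let $nV^n(t,d)$ be the reward that the optimal policy collects in periods $\lfloor nt\rfloor,\dots,nT$ from the stock $\lfloor nd\rfloor$. To describe the limit, put

$$
g(\lambda)=\mathsf E(R-\lambda Q)^+=\mathsf E[Q(P-\lambda)^+],\qquad
U(\tau,y)=\min_{\lambda\ge0}\{\lambda y+\tau g(\lambda)\}\tag{2}
$$

for $\tau,y\ge0$. This is the usual Lagrangian bound, and also an instance of Hopf's formula [10]. Since $g$ vanishes on $[p,\infty)$, the minimum may be taken over $[0,p]$. Hence $U$ is nonnegative, concave, Lipschitz and homogeneous of degree one, and $U(0,y)=U(\tau,0)=0$.

We need two lemmas. The first applies the standard exponential estimate [4] to the martingale of [1].

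**Lemma 1.** Let $X$ be the reward of the optimal policy over $k\ge1$ periods from the stock $y$. For $x\ge0$,

$$
\Pr\big[\,|X-v_k(y)|>xB\sqrt k\,\big]\le 2e^{1-x}.
$$

**Proof.** Consider the reward collected so far plus the value of the current state. This quantity starts at $v_k(y)$ and ends at $X$. With $j+1$ periods left and stock $z$, its next increment is, by (1),

$$
\Delta=\xi-\mathsf E[\xi\mid\text{past}],\qquad
\xi=\max_a\{aR+v_j(z-aQ)\}-v_j(z).
$$

As $v_j$ is nondecreasing, $0\le\xi\le B$, and so $|\Delta|\le B$. The inequality $e^w\le1+w+w^2$ for $|w|\le1$ gives $\mathsf E[e^{\pm\Delta/(B\sqrt k)}\mid\text{past}]\le1+1/k$. Therefore

$$
\mathsf E\,e^{\pm(X-v_k(y))/(B\sqrt k)}\le(1+1/k)^k\le e,
$$

and Markov's inequality finishes the proof. $\Box$

**Lemma 2.** For $k\ge1$ and $y\ge0$,

$$
U(k,y)-3B\sqrt k\le v_k(y)\le U(k,y).\tag{3}
$$

**Proof.** Fix $\lambda\ge0$. Substituting $v_k(y)\le\lambda y+kg(\lambda)$ into (1) gives the same inequality for $k+1$. It holds for $k=0$, so the upper bound follows.

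For the lower bound, measure stock in units of $q$, so that $Q\le1$ and $R\le BQ$. The quantities in (3) are unaffected. Fix $\rho\ge0$ and $0<\varepsilon\le1$, and define

$$
c=(1-\varepsilon)U(1,\rho),\qquad
\lambda_k(y)=B(1+\varepsilon)^{1+k\rho-y}.\tag{4}
$$

Thus the price $\lambda_k(y)$ rises as the stock falls behind the schedule $k\rho$. We claim that

$$
v_k(y)\ge kc-\lambda_k(y)/\varepsilon\qquad\text{for all }k\ge0,\ y\ge0.\tag{5}
$$

This is clear for $k=0$. Assume it for $k$, write $\lambda=\lambda_k(y)$, and take $a=\mathbf 1\{R>\lambda Q\}$. This choice is allowed in (1): if $Q>y$, then $y<1$, so $\lambda\ge B$ and $a=0$. Convexity of the exponential, together with $aQ\in[0,1]$ and $\log(1+\varepsilon)\ge\varepsilon(1-\varepsilon)$, gives

$$
\lambda_k(y-aQ)\le\lambda(1+\varepsilon aQ),\qquad
\lambda_{k+1}(y)\ge\lambda\big(1+\varepsilon(1-\varepsilon)\rho\big).\tag{6}
$$

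Using these two inequalities in turn, and then (2), we obtain

$$
\begin{aligned}
v_{k+1}(y)&\ge\mathsf E[aR+kc-\lambda/\varepsilon-a\lambda Q]=kc-\lambda/\varepsilon+g(\lambda)\\
&\ge kc-\lambda_{k+1}(y)/\varepsilon+(1-\varepsilon)\big(\lambda\rho+g(\lambda)\big)\\
&\ge(k+1)c-\lambda_{k+1}(y)/\varepsilon .
\end{aligned}
$$

This proves (5). Given $k\ge1$ and $y$, the choice $\rho=y/k$ yields $v_k(y)\ge(1-\varepsilon)U(k,y)-2B/\varepsilon$. Now take $\varepsilon=1/\sqrt k$ and use $U(k,y)\le kg(0)\le kB$. $\Box$

A *supporting plane* of a concave function at a point is an affine function that lies above it and agrees with it at that point. At an interior point of differentiability, its slope is the gradient.

**Theorem 3.** Let the requests be i.i.d. and bounded as in Section 1, and put

$$
u(t,d)=U(T-t,d)=\min_{\lambda\ge0}\{\lambda d+(T-t)g(\lambda)\}.
$$

(i) Almost surely, $V^n\to u$ uniformly on $[0,T]\times[0,D]$ for every $D$, with error $O(n^{-1/2}\log n)$.

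(ii) The function $u$ is concave and Lipschitz, and solves

$$
\frac{\partial u}{\partial t}+g\Big(\frac{\partial u}{\partial d}\Big)=0,\qquad u(T,d)=0,\qquad u(t,0)=0.\tag{7}
$$

The equation holds for the slope of every supporting plane at every interior point. In particular, it holds classically at interior points of differentiability, hence almost everywhere.

(iii) In the interior, $\det D^2u=0$ wherever $u$ is twice differentiable. This Monge–Ampère equation also holds in Alexandrov's sense: the slopes of all supporting planes at interior points form a Lebesgue null set.

**Proof.** (i) It suffices to treat a fixed integer $D$. Let $k=nT-\lfloor nt\rfloor+1$ and $y=\lfloor nd\rfloor$. By the two lemmas,

$$
|nV^n(t,d)-U(k,y)|\le(3+4\log n)B\sqrt k
$$

outside an event of probability at most $2en^{-4}$. For each $n$ there are $O(n^2)$ pairs $(k,y)$. By the Borel–Cantelli lemma, almost surely the inequality holds for all of them once $n$ is large. Finally, $U(k,y)=nu(t,d)+O(1)$ uniformly, because $U$ is homogeneous and Lipschitz.

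(ii) Only the equation remains to be checked. By homogeneity, a supporting plane of $U$ at an interior point passes through the origin, so it has the form $\alpha\tau+\mu y$. Since $U\ge0$, we have $\mu\ge0$. We must show that $\alpha=g(\mu)$.

At the point of contact, (2) gives $\alpha\le g(\mu)$. Conversely, let $a=\mathbf 1\{R>\mu Q\}$. For every $\lambda\ge0$ we have $\lambda\mathsf E[aQ]+g(\lambda)\ge\mathsf E[aR]$. Hence

$$
\alpha+\mu\mathsf E[aQ]\ge U(1,\mathsf E[aQ])\ge\mathsf E[aR],
$$

which says that $\alpha\ge g(\mu)$.

(iii) By (ii), the slopes lie on the curve $\{(-g(\mu),\mu):\mu\ge0\}$, which is a null set. Also, $u$ is concave and is affine along each ray from $(T,0)$, so its Hessian is singular wherever it exists. $\Box$

**Remark.** The terminal value, left as an unspecified function $h$ in [12], is necessarily zero. In the model of [12], with prices $p_0=0,p_1,\dots,p_\ell$, the function $g$ is piecewise linear with breaks only at the prices. Therefore

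$$
u(t,d)=\min_{0\le i\le\ell}\{p_id+(T-t)g(p_i)\},
$$

and both equations hold classically away from finitely many rays. These creases do occur: if $P=Q=1$, then $u(t,d)=\min\{d,T-t\}$. The theorem of [12] must therefore be read in a weak sense, a possibility mentioned in a footnote there. The further assertion in that footnote, that the solution is classical, is false in general.

## 3 Multi-dimensional Stochastic Knapsack Problems

Suppose now that there are $m$ resources. A request is a pair $(R,Q)$, with reward $R\ge0$ and size vector $Q=(Q^1,\dots,Q^m)\in[0,q]^m$. We assume that, for some $p>0$,

$$
R\le pQ^i\ \text{ whenever }Q^i>0,\qquad R=0\ \text{ whenever }Q=0.\tag{8}
$$

Then $R\le B=pq$. Every finitely supported distribution in which empty requests earn nothing satisfies (8). Define $v_k$ and $V^n$ as before, reading inequalities and integer parts coordinatewise, and put

$$
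g(\lambda)=\mathsf E(R-\lambda\cdot Q)^+,\qquad
U(\tau,y)=\min_{\lambda\in\mathbb R_+^m}\{\lambda\cdot y+\tau g(\lambda)\}.
$$

**Theorem 4.** For i.i.d. requests with $Q\in[0,q]^m$ satisfying (8), all conclusions of Theorem 3 hold for $u(t,d)=U(T-t,d)$, with $[0,D]^m$ in place of $[0,D]$ and $\nabla_du$ in place of $\partial u/\partial d$.

**Proof.** By (8), lowering to $p$ any coordinate of $\lambda$ that exceeds $p$ leaves $g$ unchanged, and $g(p,\dots,p)=0$. So the minimum may be taken over $[0,p]^m$, and $U$ has the properties listed after (2). Lemma 1 and the upper bound in Lemma 2 need no change.

For the lower bound, normalize $q=1$ and give each resource its own price,

$$
\lambda_k^i(y)=B(1+\varepsilon)^{1+k\rho^i-y^i}.
$$

If a request does not fit, then $y^i<Q^i\le1$ for some $i$, so $\lambda_k(y)\cdot Q\ge BQ^i\ge R$. Thus $a=\mathbf 1\{R>\lambda_k(y)\cdot Q\}$ is allowed in (1). The inequalities (6) hold in each coordinate. After summing them, the same induction gives

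$$
v_k(y)\ge k(1-\varepsilon)U(1,\rho)-\frac1\varepsilon\sum_{i=1}^m\lambda_k^i(y).
$$

Hence (3) holds with $2m+1$ in place of $3$. In the proof of (i) there are now $O(n^{m+1})$ pairs $(k,y)$, so we replace $4\log n$ by $(m+3)\log n$. The proofs of (ii) and (iii) apply with scalar products, and the slopes lie on the graph of $-g$, a null set in $\mathbb R^{m+1}$. $\Box$

The multi-dimensional statement in [12] has $\mathsf E(R-\sum_i\lambda^i)^+$ in place of $g$. The two agree when every request asks for one unit of each resource, but in general the sizes must appear. For example, $m=1$, $R=1$ and $Q=2$ give $u=\min\{T-t,d/2\}$. Where $d<2(T-t)$, this function satisfies $u_t+(1-2u_d)^+=0$ but not $u_t+(1-u_d)^+=0$.
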